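\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\swp}{\operatorname{path}}

\title{The Team Order Problem:\\ A Short Proof of the Additive Approximation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Team Order problem, $n$ players are matched to $n$ opponents so as to maximize the probability of winning a target number of independent matches. Aziz, Gan, Lisowski, and Pourmiri showed that a line-up within an additive $\varepsilon$ of the optimum can be found deterministically in time $n^{O(\delta^{-1}\varepsilon^{-2})}$, where every input probability lies in $\{0,1\}\cup[\delta,1-\delta]$. We give a simpler algorithm with the same guarantee, and a short proof that cites only the Hungarian algorithm and the Berry--Esseen inequality. The main observation is that, when the variance of the number of wins is large, a gain in the mean pays for an equal change in the variance, in either direction. As a result, budgeted matching can be replaced by $2n+1$ ordinary maximum weight matchings joined by swaps of two players.
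\end{abstract}

\section{Introduction}

Many assignments are judged by whether enough of the chosen pairs succeed. A team competition is the standard example. A captain knows the order of the opposing players and the chance that each of her own players beats each of them, and she wants the line-up most likely to win a majority of the matches. Aziz, Gan, Lisowski, and Pourmiri~\cite{AGLP} call this the \emph{team order problem}. Their central result~\cite[Theorem~3]{AGLP} is an algorithm with additive error $\varepsilon$ and running time $n^{O(\delta^{-1}\varepsilon^{-2})}$. Here $\delta$ is the least distance from $\{0,1\}$ of an input probability other than $0$ and $1$. For fixed $\delta$, this is an additive polynomial-time approximation scheme.

Most of their argument concerns optimal line-ups whose number of wins has large variance. They guess a set of edges certifying that the variance is large and scan a grid of bounds on it. For each bound they call a budgeted matching algorithm based on Berger et al.~\cite{BBGS}. They need this algorithm both with an upper and with a lower bound, because variance hurts a favorite and helps an underdog. The analysis then has three cases, depending on where the computed means lie relative to the target. This suggests the following question.

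\begin{quote}
\emph{Do ordinary maximum weight matchings suffice, with one analysis for favorites and underdogs?}
\end{quote}

\paragraph{Contributions.}
We show that they do, once consecutive matchings are joined by swaps. We obtain the error and running time of~\cite{AGLP} on all instances, with a different deterministic algorithm (Theorem~\ref{thm:main}). The simplification comes from a comparison between line-ups that does not mention the target (Lemma~\ref{lem:compare}). A single list of $2n^2$ line-ups contains, for every line-up, one that compares well with it (Lemma~\ref{lem:list}). This list replaces the guessed edges, the variance budgets, both budgeted matching subroutines, and the case analysis around the target. We keep from~\cite{AGLP} the split into small and large variance, the enumeration in the first case, and the use of normal approximation in the second. As a by-product, if all probabilities lie in $[\delta,1-\delta]$, then additive error $6/\sqrt{\delta n}$ is achievable in time $O(n^4)$ (Corollary~\ref{cor:fast}).

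\section{Related Work}

Our proof draws on several lines of research.

\paragraph{Team Line-ups.}
The closest work is~\cite{AGLP}, and we know of no other proof of its approximation theorem. Broadie and Petkova~\cite{BP} allow ties and assume that winning probabilities are linear in the difference of strengths. In that model they identify the optimal order for all but a few targets. We assume no such structure.

\paragraph{Budgeted Matching.}
Patching together two solutions of a Lagrangian relaxation was used by Ravi and Goemans~\cite{RG} for spanning trees and by Berger et al.~\cite{BBGS} for matchings. Grandoni and Zenklusen~\cite[Lemma~11]{GZ} bound the weight of a patched matching from below by noting that the complementary patch cannot beat the optimum. Our Lemma~\ref{lem:path} is their idea, specialized to permutations and proved here in full. Solomon and Solomon~\cite{SS} also transform one matching into another in small steps with little loss of weight.

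\paragraph{Threshold Probability Maximization.}
Optimizing linear combinations of mean and variance is an established approach to Gaussian threshold objectives (see, e.g., Nikolova et al.~\cite{NKBM}). Li and Yuan~\cite{LY} treat general distributions, but they relax the threshold and need an algorithm for the exact-weight version of the underlying problem. De~\cite{De} keeps the threshold exact for knapsack with Bernoulli sizes, also separating small from large variance, and matches moments by dynamic programming.

\paragraph{Sums of Bernoulli Variables.}
Translated Poisson approximation (see, e.g., R\"ollin~\cite{Rol}) models such a sum by a shifted variable whose mean and variance are equal. The nearly Poisson variable that we add or subtract in Lemma~\ref{lem:compare} is in the same spirit.

\section{The Team Order Problem}

We use the model of~\cite{AGLP}, with the following notation.
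\begin{itemize}
\item There are $n\ge 2$ players and $n$ opponents, both indexed by $[n]=\{1,\dots,n\}$. For each \emph{edge} $e=(i,j)\in[n]^2$, player $i$ beats opponent $j$ with a given rational probability $p_e\in[0,1]$. Matches are independent.
\item A \emph{line-up} is a permutation $M$ of $[n]$, identified with the perfect matching $\{(i,M(i)):i\in[n]\}$. For edge weights $w$ we write $w(M)=\sum_{e\in M}w(e)$.
\item The number of matches won under $M$ is $X_M$. The \emph{winning probability} of $M$ is $P(M)=\Prob[X_M\ge L]$. The target $L$ is any integer, and $L=\lfloor n/2\rfloor+1$ gives the majority rule.
\item An edge is \emph{sure} if $p_e=1$, and \emph{fractional} if $0<p_e<1$. We let $\delta$ be the minimum of $\min\{p_e,1-p_e\}$ over fractional edges, with $\delta=1/2$ if there are none.
\end{itemize}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textsc{Approximate Team Order}\\[4pt]
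\begin{tabular}{ll}
Input: & Probabilities $p_e$, a target $L$, and $\varepsilon\in(0,1]$.\\
Task: & Find a line-up $M$ with $P(M)\ge P(O)-\varepsilon$ for every line-up $O$.
\end{tabular}
\end{minipage}}
\end{center}

Running times count arithmetic operations, all on numbers of polynomial length. A maximum weight line-up can be found in time $O(n^3)$ by the Hungarian algorithm~\cite{Kuhn,EK}. As noted in~\cite{AGLP}, line-ups are also easy to evaluate.

\begin{proposition}\label{prop:eval}
For any line-up $M$, the value $P(M)$ can be computed in time $O(n^2)$.
\end{proposition}
\begin{proof}
Expand $\prod_{e\in M}(1-p_e+p_ez)$ one factor at a time, and add the coefficients of $z^k$ for $k\ge L$.
\end{proof}

We denote the mean and the variance of $X_M$ by
\[
\mu(M)=\sum_{e\in M}p_e
\qquad\text{and}\qquad
v(M)=\sum_{e\in M}p_e(1-p_e).
\]
Each edge contributes between $0$ and $1/4$ to the variance, so $0\le v(M)\le n/4$.

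\section{A Simpler Approximation Algorithm for Team Order}

In this section we state three lemmas, the algorithm, and the main theorem. Their complete proofs are in the appendix.

\subsection{High-level Ideas}

Let $O$ be an optimal line-up. If $v(O)$ is small, then $O$ has few fractional edges, and we can guess them.

Suppose that $v(O)$ is large, and let $M$ be a line-up whose variance differs from $v(O)$ by $d$. Take an independent nonnegative variable with variance $d$ and mean about $d$. By subtracting it from $X_M$ or adding it to $X_O$, we make the two variances equal, and then only the means need to be compared. So $M$ is nearly as good as $O$ whenever $\mu(M)$ is at least about $\mu(O)+d$.

To find such an $M$, we maximize $\mu+\lambda v$ as $\lambda$ runs through a grid in $[-1,1]$, and we join consecutive maximizers by swaps. If the variance passes $v(O)$ along the way, we take the line-up where this happens. Otherwise, the first or the last maximizer works.

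\subsection{Preliminary Results}

\paragraph{Comparing Two Line-ups.}
We use the classical Berry--Esseen inequality in the following form, where $\Phi$ is the standard normal distribution function.

\begin{theorem}[Berry--Esseen; see \cite{vB,She} for the constant]\label{thm:be}
Let $S=Y_1+\dots+Y_m$, where the $Y_i$ are independent and $|Y_i-\E Y_i|\le1$. If $\sigma^2=\Var\,S>0$, then for every real $x$,
\[
\left|\Prob[S\ge x]-\Phi\!\left(\frac{\E S-x}{\sigma}\right)\right|\le\frac1\sigma .
\]
\end{theorem}

This is the usual bound $C\sigma^{-3}\sum_i\E|Y_i-\E Y_i|^3$, which holds with $C<1$, applied to $-S$. The sum of third moments is at most $\sigma^2$ because $|Y_i-\E Y_i|\le 1$.

We say that a line-up $M$ \emph{covers} a line-up $O$ if
\[
\mu(M)-\mu(O)\ \ge\ |v(M)-v(O)|-3 .
\]

\begin{lemma}\label{lem:compare}
If $M$ covers $O$ and $v(O)>0$, then $P(M)\ge P(O)-4/\sqrt{v(O)}$.
\end{lemma}

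\paragraph{Swap Paths.}
Let $A$ and $B$ be line-ups. Renumber the opponents so that $A$ is the identity. Then renumber both sides in the same way so that each cycle of $B$ occupies a \emph{block} $\{r,\dots,s\}$ of consecutive indices, with $B(i)=i+1$ for $r\le i<s$ and $B(s)=r$. For $j\in[n]$ in the block $\{r,\dots,s\}$, let
\[
M_j(i)=
\begin{cases}
B(i) & \text{if } i<j,\\
r & \text{if } i=j,\\
i & \text{if } i>j.
\end{cases}
\]
This is a line-up: it consists of the cycles of $B$ on the earlier blocks, the cycle $(r\;r{+}1\,\cdots\,j)$, and fixed points. We write $\swp(A,B)$ for the sequence $M_1,\dots,M_n$, read in the original numbering. It starts at $A$, ends at $B$, and can be written down in time $O(n^2)$. The line-ups $M_j$ and $M_{j+1}$ agree on all players other than $j$ and $j+1$.

\begin{example}
Write a line-up as the list of its values. For $A=1234$ and $B=2341$, the path is $1234,\ 2134,\ 2314,\ 2341$.
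\end{example}

\begin{lemma}\label{lem:path}
Let $w$ be edge weights in $[0,1]$, let $A$ be a line-up maximizing $w$, and let $B$ be any line-up. Then $w(M)\ge w(B)-2$ for every $M$ on $\swp(A,B)$.
\end{lemma}

\paragraph{A List Covering All Line-ups.}
For $k=-n,\dots,n$, define the edge weights
\[
w_k(e)=p_e+\tfrac kn\,p_e(1-p_e),
\qquad\text{so that}\qquad
w_k(M)=\mu(M)+\tfrac kn\,v(M).
\]
These weights lie between $p_e^2$ and $1-(1-p_e)^2$, and hence in $[0,1]$. Let $A_k$ be a line-up maximizing $w_k$. Let $\mathcal L$ be the concatenation of the sequences $\swp(A_k,A_{k+1})$ for $k=-n,\dots,n-1$. It has $2n^2$ entries.

\begin{lemma}\label{lem:list}
Every line-up is covered by a member of $\mathcal L$.
\end{lemma}

\subsection{The Algorithm}

Algorithm~\ref{alg} returns the best among the members of $\mathcal L$ and the line-ups obtained by guessing a few fractional edges.

\begin{algorithm}[h]
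\caption{\textsc{Sweep and Swap}}\label{alg}
\KwIn{probabilities $p_e$, a target $L$, and $\varepsilon\in(0,1]$.}
\KwOut{a line-up whose winning probability is within $\varepsilon$ of the optimum.}
\BlankLine
compute $A_{-n},\dots,A_n$ and the list $\mathcal L$\;
$K\leftarrow\lfloor 32\,\delta^{-1}\varepsilon^{-2}\rfloor$\;
\For{each matching $N$ of at most $K$ fractional edges, including $N=\emptyset$}{
$M_N\leftarrow$ a line-up containing $N$ with as many sure edges as possible\;
}
\Return{a line-up maximizing $P$ among the members of $\mathcal L$ and the $M_N$}\;
\end{algorithm}

\begin{theorem}\label{thm:main}
For every instance, every target $L$, and every $\varepsilon\in(0,1]$, Algorithm~\ref{alg} returns a line-up $M$ with $P(M)\ge\max_O P(O)-\varepsilon$. It is deterministic and runs in time $n^{O(\delta^{-1}\varepsilon^{-2})}$.
\end{theorem}

When no match has a certain outcome, the list alone gives an error that vanishes as $\delta n$ grows.

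\begin{corollary}\label{cor:fast}
If every $p_e$ lies in $[\delta,1-\delta]$, then a line-up $M$ with $P(M)\ge\max_O P(O)-6/\sqrt{\delta n}$ can be found in time $O(n^4)$.
\end{corollary}

\section{Conclusion}

We have reproved the approximation theorem of Aziz et al.\ using maximum weight matchings, swaps, and one application of normal approximation to two sums of equal variance. The list $\mathcal L$ depends on none of $L$, $\varepsilon$, and $\delta$, so it can be reused when the target changes.

The parameter $\delta$ enters Algorithm~\ref{alg} only through the enumeration for optima of small variance. Any improvement of that step would therefore improve the exponent in Theorem~\ref{thm:main}. We do not address the questions from~\cite{AGLP} of whether the problem has an exact polynomial-time algorithm or a fully polynomial-time approximation scheme.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:compare}}

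\begin{proof}
Let $d=|v(M)-v(O)|\le n/4$, and choose $q\in[0,1/2]$ with $n^2q(1-q)=d$. Let $Z\sim\mathrm{Bin}(n^2,q)$ be independent of the matches, so that $\Var\,Z=d$. Since $q\le 2d/n^2\le 1/n$, we have $\E Z=d+n^2q^2\le d+1$. Define
\[
(S,T)=
\begin{cases}
(X_M-Z,\ X_O) & \text{if } v(M)\le v(O),\\
(X_M,\ X_O+Z) & \text{otherwise.}
\end{cases}
\]
Then $S\le X_M$ and $T\ge X_O$, and $S$ and $T$ have the same variance $\sigma^2\ge v(O)$. Because $M$ covers $O$,
\[
\E T-\E S=\mu(O)-\mu(M)+\E Z\le(3-d)+(d+1)=4 .
\]
Theorem~\ref{thm:be} applies to both $S$ and $T$. Using $0\le\Phi'\le1/2$, we get
\begin{align*}
P(O)-P(M)&\le\Prob[T\ge L]-\Prob[S\ge L]\\
&\le\Phi\!\left(\frac{\E T-L}{\sigma}\right)-\Phi\!\left(\frac{\E S-L}{\sigma}\right)+\frac2\sigma
\ \le\ \frac4\sigma\ \le\ \frac{4}{\sqrt{v(O)}}.\qedhere
\end{align*}
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:path}}

\begin{proof}
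We use the numbering from the definition of the path. Let $M=M_j$, with $j$ in the block $\{r,\dots,s\}$. Let $M'$ be the line-up consisting of fixed points below $j$, the cycle $(j\;j{+}1\,\cdots\,s)$, and the cycles of $B$ on the later blocks.

Counted with multiplicity, the edges of $M$ and $M'$ are those of $A$ and $B$, except that $(j,j)$ and $(s,r)$ are replaced by $(j,r)$ and $(s,j)$. As all weights lie in $[0,1]$,
\[
w(M)+w(M')\ge w(A)+w(B)-2 .
\]
The claim follows because $w(M')\le w(A)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:list}}

\begin{proof}
Fix a line-up $O$. If $v(O)\le v(A_{-n})$, then $A_{-n}$ covers $O$, since $w_{-n}(A_{-n})\ge w_{-n}(O)$ says that $\mu(A_{-n})-\mu(O)\ge v(A_{-n})-v(O)$. Likewise, if $v(O)\ge v(A_n)$, then $A_n$ covers $O$, since $\mu(A_n)-\mu(O)\ge v(O)-v(A_n)$.

Otherwise, the variance along $\mathcal L$ starts below $v(O)$ and ends above it. Consecutive entries differ on at most two players, so their variances differ by at most $1/2$. Hence some $M$ on some $\swp(A_k,A_{k+1})$ satisfies $|v(M)-v(O)|\le1/4$.

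On every line-up we have $0\le w_{k+1}-w_k=v/n\le1/4$. Lemma~\ref{lem:path} and the optimality of $A_{k+1}$ therefore give
\[
w_k(M)\ \ge\ w_k(A_{k+1})-2\ \ge\ w_{k+1}(A_{k+1})-\tfrac94\ \ge\ w_{k+1}(O)-\tfrac94\ \ge\ w_k(O)-\tfrac94 .
\]
Since $|k/n|\le1$, it follows that $\mu(M)-\mu(O)\ge-\frac94-\frac14\ge|v(M)-v(O)|-3$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $O$ be an optimal line-up. If $v(O)\ge16\,\varepsilon^{-2}$, then by Lemmas~\ref{lem:list} and~\ref{lem:compare} some $M\in\mathcal L$ has $P(M)\ge P(O)-\varepsilon$.

Suppose that $v(O)<16\,\varepsilon^{-2}$, and let $N$ be the set of fractional edges of $O$. Each of them contributes at least $\delta/2$ to $v(O)$, so $|N|\le K$ and the algorithm considers $N$. The line-up $M_N$ contains $N$ and has at least as many sure edges as $O$. All remaining edges of $O$ have probability $0$. Thus $P(M_N)\ge P(O)$.

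Building $\mathcal L$ and evaluating its members takes time $O(n^4)$, by the Hungarian algorithm and Proposition~\ref{prop:eval}. There are at most $(n^2+1)^K$ sets $N$. For each of them, $M_N$ is found by one maximum weight perfect matching on the vertices outside $N$, with weight $1$ on sure edges and $0$ on all others. The total time is $O(n^4+n^3(n^2+1)^K)=n^{O(\delta^{-1}\varepsilon^{-2})}$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:fast}}

\begin{proof}
Every line-up $O$ has $v(O)\ge\delta n/2$. By Lemmas~\ref{lem:list} and~\ref{lem:compare}, the best member of $\mathcal L$ is within $4\sqrt{2/(\delta n)}\le6/\sqrt{\delta n}$ of the optimum. As above, it is found in time $O(n^4)$.
\end{proof}

\end{document}
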